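# On the Exact Convergence Rate of Gaussianization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussianization is a generative model that alternates rotations with dimension-wise transforms. Draxler et al. (2023) found that on $D$-dimensional Gaussian data with small loss, each randomly rotated block multiplies the expected KL divergence by approximately $1-2/(D+2)$. We give a short, self-contained proof. It rests on the observation that the *symmetrized* KL divergence contracts by exactly this factor, whatever the size of the loss. One application of the mean value theorem carries the result over to the ordinary KL divergence. We obtain both an upper and a lower bound, with a relative error independent of depth and dimension.

## 1 Introduction

Normalizing flows assemble a density from simple invertible blocks, so their cost depends on how much one block can achieve. Gaussianization (Chen & Gopinath, 2000) has particularly simple blocks: each rotates the data and then makes every marginal standard normal.

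Draxler et al. (2023) quantified the progress per block. Their main result, the second theorem of their Section 4.1, concerns data $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=D$ and initial loss $\mathcal L_0\ll1$. It says that the loss after $L$ iteratively trained blocks with random rotations satisfies

$$
\mathbb E[\mathcal L_L]\approx\Big(1-\frac{2}{D+2}\Big)^L\mathcal L_0. \tag{1}
$$

They state (1) as an approximate "$\le$". Their proof, and their conclusion that $\Omega(D)$ blocks are needed, use "$\ge$". We prove both directions.

The difficulty in (1) is that the loss contains a logarithm, whose average over rotations has to be estimated in every block. We avoid this average. When the reverse KL divergence is added to the loss, the logarithms cancel, and what remains after a block is a polynomial in the rotation.

Our contributions are the following:

- We show that the expected symmetrized loss decays exactly geometrically (Theorem 1, Section 4.1).
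- We deduce (1) up to a factor $1+O(\sqrt{\mathcal L_0})$, uniformly in $L$ and $D$. The same argument gives the exponential rate for initial losses of any size (Theorem 2, Section 4.1).
- We show that an error of order $\sqrt{\mathcal L_0}$ is unavoidable in either direction (Section 4.2).

The complete proof of (1) is in Appendices A.1 and A.2.

## 2 Related Work

Gaussianization is due to Chen & Gopinath (2000), and Laparra et al. (2011) studied it with random rotations. The rate (1) and the covariance recursion in Section 3.1 come from Draxler et al. (2023). That paper also has a parameter count for exact representation, which is a separate statement and is not treated here.

The same recursion occurs in two other settings. Meterez et al. (2024) prove exponential decay of the log-determinant gap for batch normalization with random orthogonal weights. Chen & Liu (2025, Theorem 2.2) study rotated mean-field variational inference. For Gaussian targets, they bound the expected one-step contraction from above by $1-2/((D+2)\chi^2)$, where $\chi$ is the condition number of the current iterate.

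The quantity we track is known. It is the divergence of Jeffreys (1946). On matrices with unit diagonal, it is half the potential $\sum_i B_{ii}(B^{-1})_{ii}-D$ of Detherage & Shah (2025). They show that this potential decays geometrically in expectation for Jacobi and Gram–Schmidt type algorithms with random pivots, and theirs is the closest precedent for our method. What we add is the exact identity for random rotations followed by rescaling, which we have not seen stated before, and the resulting proof of (1).

## 3 Gaussianization Fundamentals

### 3.1 Model

Let the data be $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathbb R^{D\times D}$ positive definite. A block first applies a rotation $Q\in O(D)$. In iterative training, it then sends each marginal to $\mathcal N(0,1)$ by an increasing map. For centered Gaussian data, this map divides by the standard deviation. The output is therefore $\mathcal N(0,\Sigma')$ with

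$$
\Sigma'=S^{-1/2}\,Q\Sigma Q^\top S^{-1/2},\qquad S=\operatorname{Diag}(Q\Sigma Q^\top). \tag{2}
$$

We write $\Sigma_0=\Sigma,\Sigma_1,\Sigma_2,\dots$ for the covariances obtained by repeating (2) with independent Haar-distributed rotations.

### 3.2 Loss

In terms of the eigenvalues $\lambda_1,\dots,\lambda_D$ of $\Sigma$, the loss is

$$
\mathcal L(\Sigma)=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,I)\big)=\sum_{j=1}^D\varphi(\lambda_j),
\qquad \varphi(t)=\tfrac12(t-1-\log t). \tag{3}
$$

The function $\varphi$ decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly on $[1,\infty)$.

Exchanging the two arguments of the KL divergence gives $\mathcal L(\Sigma^{-1})$. We call the sum of both directions the *symmetrized loss*:

$$
\mathcal K(\Sigma)=\mathcal L(\Sigma)+\mathcal L(\Sigma^{-1})=\tfrac12\big(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}\big)-D. \tag{4}
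$$

We abbreviate $\mathcal L_n=\mathcal L(\Sigma_n)$ and $\mathcal K_n=\mathcal K(\Sigma_n)$.

## 4 Analytic convergence rate

This section states the results and explains the arguments. Throughout, we write

$$
\gamma=1-\frac2{D+2}=\frac D{D+2}.
$$

### 4.1 Random rotations

We use the same normalization as the original theorem.

**Assumption 1.** The input satisfies $\operatorname{tr}\Sigma=D$.

Since $\Sigma'$ in (2) has unit diagonal, every $\Sigma_n$ then satisfies Assumption 1.

**Theorem 1.** *Under Assumption 1, for every $L\ge0$,*

$$
\mathbb E[\mathcal K_L]=\gamma^L\,\mathcal K_0. \tag{5}
$$

**For the symmetrized loss, the rate in (1) is exact.** The reason is that inverting (2) moves $S$ into the numerator. The trace of $\Sigma'^{-1}$ is then a quartic polynomial in $Q$, and its mean is given by the fourth moments of a random unit vector. See Appendix A.1.

We now return to the ordinary loss.

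**Theorem 2.** *Under Assumption 1, let $c\in(0,1]$ be the solution of $\varphi(c)=\mathcal L_0$. Then $c\ge1-2\sqrt{\mathcal L_0}$, and for every $L\ge0$,*

$$
c\,\gamma^L\mathcal L_0\;\le\;\mathbb E[\mathcal L_L]\;\le\;\frac1c\,\gamma^L\mathcal L_0. \tag{6}
$$

The constant $c$ depends only on $\mathcal L_0$ and tends to $1$ as $\mathcal L_0\to0$. Hence **(1) holds in both directions, uniformly in depth and dimension.** For any $\Sigma\ne I$, however large its loss, (6) also gives $\mathbb E[\mathcal L_L]^{1/L}\to\gamma$.

The proof is in Appendix A.2. The loss never increases, so all eigenvalues stay in $[c,1/c]$. On this interval the two directions of the KL divergence agree up to a factor between $c$ and $1/c$, and (6) follows from (5).

Solving (6) for $L$ gives the required depth. Suppose $\mathcal L_0>0$ and $0<r<1$, and let $L^*$ be the least $L$ with $\mathbb E[\mathcal L_L]\le r\mathcal L_0$. Then

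$$
\frac{\log(r/c)}{\log\gamma}\;\le\;L^*\;\le\;\left\lceil\frac{\log(rc)}{\log\gamma}\right\rceil. \tag{7}
$$

As $c\to1$, the left side becomes the depth bound of Draxler et al. (2023). Since $D/2\le-1/\log\gamma\le(D+2)/2$, we obtain $L^*=\Theta(D)$ for fixed $\mathcal L_0$ and fixed $r<c$.

### 4.2 Limitations of the approximation

A closer look at a single block shows how accurate (1) can be. This is not needed for Theorems 1 and 2.

**Proposition 1.** *Under Assumption 1, let $A=\Sigma-I$ and let $c$ be as in Theorem 2. Then*

$$
c^2(1-\gamma)\mathcal L_0\;\le\;\mathcal L_0-\mathbb E[\mathcal L_1]\;\le\;c^{-2}(1-\gamma)\mathcal L_0. \tag{8}
$$

*Moreover, for fixed $D$ and $A\to0$,*

$$
\mathbb E[\mathcal L_1]-\gamma\mathcal L_0=-\frac{D\,\operatorname{tr}A^3}{3(D+2)(D+4)}+O(\|A\|^4). \tag{9}
$$

The proof is in Appendix A.3. Equation (8) is a two-sided form of the single-block estimates of Draxler et al. (2023) and Chen & Liu (2025).

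For $D\ge3$, take $A=\varepsilon\operatorname{Diag}(2,-1,-1,0,\dots,0)$ in (9). Then $\mathcal L_0$ has order $\varepsilon^2$, while the deviation has order $|\varepsilon|^3$ and changes sign with $\varepsilon$. So **neither inequality in (6) holds with $c$ replaced by $1$**, and the order $\sqrt{\mathcal L_0}$ of the relative error is optimal.

### 4.3 Relation to earlier proofs

Draxler et al. (2023) estimate $\mathbb E[\log\det S]$ in five steps:

1. a quantitative Jensen inequality (Costarelli & Spigler, 2015);
2. a variance formula for the rotated diagonal (Draxler et al., 2022);
3. a refined inequality between arithmetic and geometric means (Cartwright & Field, 1978);
4. a maximization of the condition number at fixed trace and determinant;
5. an expansion for small loss.

Our proof keeps a fourth-moment computation, the counterpart of step 2, and derives it directly. The other four steps give way to one use of the mean value theorem in one variable.

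The bound of Chen & Liu (2025) covers one step in one direction. To reach (1) from it, one still needs the reverse inequality and control of $\chi$ along the trajectory.

Both earlier bounds also incur an error in every block, and these errors compound with depth. In our proof the passage through the blocks is an equality. An estimate enters only at the input and at the output.

## 5 Conclusion

The factor $1-2/(D+2)$ is the exact expected contraction of the symmetrized KL divergence under one Gaussianization block on normalized Gaussian data. The convergence theorem of Draxler et al. (2023) follows from this identity and a scalar comparison, with an explicit error of optimal order.

The argument relies on Gaussian input, for which every block is linear. We do not know whether another divergence plays the same role for general distributions.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* Let $u$ be uniform on the unit sphere of $\mathbb R^D$. Its coordinates in any orthonormal basis have the classical moments

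$$
\mathbb E[u_j^2u_k^2]=\frac{1+2\delta_{jk}}{D(D+2)}. \tag{10}
$$

Indeed, a standard normal vector factors as $g=\|g\|u$ with $\|g\|$ independent of $u$. We have $\mathbb E[g_j^2g_k^2]=1+2\delta_{jk}$, and summing over $j,k$ gives $\mathbb E\|g\|^4=D(D+2)$. Dividing yields (10).

Let $q_1^\top,\dots,q_D^\top$ be the rows of $Q$. Inverting (2) gives

$$
\operatorname{tr}\Sigma'^{-1}=\operatorname{tr}\big(S\,Q\Sigma^{-1}Q^\top\big)=\sum_{i=1}^D(q_i^\top\Sigma q_i)(q_i^\top\Sigma^{-1}q_i).
$$

Each $q_i$ is distributed as $u$. Using (10) in an eigenbasis of $\Sigma$,

$$
\mathbb E[\operatorname{tr}\Sigma'^{-1}]
=D\sum_{j,k}\frac{\lambda_j}{\lambda_k}\,\mathbb E[u_j^2u_k^2]
=\frac{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}+2D}{D+2}.
$$

Insert $\operatorname{tr}\Sigma=D$ and subtract $D$:

$$
\mathbb E[\operatorname{tr}\Sigma'^{-1}-D]=\frac D{D+2}\big(\operatorname{tr}\Sigma^{-1}-D\big).
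$$

Both $\Sigma$ and $\Sigma'$ have trace $D$, so by (4) this reads $\mathbb E[\mathcal K(\Sigma')]=\gamma\mathcal K(\Sigma)$. Since the rotations are independent, $\mathbb E[\mathcal K_{n+1}\mid\Sigma_n]=\gamma\mathcal K_n$, and (5) follows by induction. ∎

### A.2 Proof of Theorem 2

*Proof.* **The loss does not increase.** The matrices $\Sigma$, $\Sigma'$ and $S$ all have trace $D$, so on each of them $\mathcal L=-\frac12\log\det$. From $\det\Sigma=\det\Sigma'\det S$ we get

$$
\mathcal L(\Sigma)-\mathcal L(\Sigma')=\mathcal L(S)\ge0. \tag{11}
$$

(This is the Gaussian case of the Pythagorean identity of Cardoso, 2003.) Hence $\mathcal L_n\le\mathcal L_0$ for all $n$ and all rotations.

**The two losses are comparable.** The functions $\varphi(1/t)$ and $\varphi(t)$ vanish at $t=1$, and $\frac{d}{dt}\varphi(1/t)=\varphi'(t)/t$. By Cauchy's mean value theorem,

$$
\varphi(1/t)=\varphi(t)/\xi\quad\text{for some $\xi$ between $1$ and $t$.} \tag{12}
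$$

In particular $\varphi(c)\le\varphi(1/c)$. Every eigenvalue $\lambda$ of every $\Sigma_n$ therefore satisfies

$$
\varphi(\lambda)\le\mathcal L_n\le\mathcal L_0=\varphi(c)\le\varphi(1/c),
$$

which forces $\lambda\in[c,1/c]$. Now (12) gives $c\,\varphi(\lambda)\le\varphi(1/\lambda)\le\varphi(\lambda)/c$. Add $\varphi(\lambda)$, sum over the eigenvalues and divide by $1+c$:

$$
\mathcal L_n\le\frac{\mathcal K_n}{1+c}\le\frac{\mathcal L_n}{c}. \tag{13}
$$

**Conclusion.** Apply (13) at $n=L$ and at $n=0$, with Theorem 1 in between:

$$
\mathbb E[\mathcal L_L]\le\frac{\gamma^L\mathcal K_0}{1+c}\le\frac{\gamma^L\mathcal L_0}{c},
\qquad
\mathbb E[\mathcal L_L]\ge c\,\frac{\gamma^L\mathcal K_0}{1+c}\ge c\,\gamma^L\mathcal L_0.
$$

Finally, $-\log c\ge(1-c)+\frac12(1-c)^2$ gives $\mathcal L_0=\varphi(c)\ge\frac14(1-c)^2$, that is, $c\ge1-2\sqrt{\mathcal L_0}$. ∎

### A.3 Proof of Proposition 1

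*Proof.* Let $u$ and $g$ be as in Appendix A.1, and let $\alpha_j$ be the eigenvalues of $A$. By (3) and (11),

$$
\mathcal L_0=\sum_j\varphi(1+\alpha_j),\qquad
\mathcal L_0-\mathbb E[\mathcal L_1]=D\,\mathbb E\big[\varphi(1+u^\top Au)\big]. \tag{14}
$$

As $\operatorname{tr}A=0$, we have $g^\top Ag=\sum_j\alpha_j(g_j^2-1)$ in an eigenbasis. The variables $g_j^2-1$ are independent and centered, with second moment $2$ and third moment $8$. Dividing by $\mathbb E\|g\|^4=D(D+2)$ and by $\mathbb E\|g\|^6=D(D+2)(D+4)$ gives

$$
D\,\mathbb E[(u^\top Au)^2]=(1-\gamma)\operatorname{tr}A^2,\qquad
D\,\mathbb E[(u^\top Au)^3]=\frac{4(1-\gamma)}{D+4}\operatorname{tr}A^3. \tag{15}
$$

Cauchy's mean value theorem gives $\varphi(t)=(t-1)^2/(4\xi)$ with $\xi$ between $1$ and $t$. By Appendix A.2, the eigenvalues of $\Sigma$ lie in $[c,1/c]$, and hence so does $1+u^\top Au=u^\top\Sigma u$. The two quantities in (14) thus equal $\frac14\operatorname{tr}A^2$ and $\frac14(1-\gamma)\operatorname{tr}A^2$ respectively, each up to a factor in $[c,1/c]$. This proves (8).

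For (9), insert $\varphi(1+x)=x^2/4-x^3/6+O(x^4)$ into (14) and use (15). The quadratic terms cancel in

$$
\mathbb E[\mathcal L_1]-\gamma\mathcal L_0=(1-\gamma)\mathcal L_0-\big(\mathcal L_0-\mathbb E[\mathcal L_1]\big),
$$

and what remains is

$$
-\frac{1-\gamma}{6}\Big(1-\frac4{D+4}\Big)\operatorname{tr}A^3+O(\|A\|^4).
$$

Since $1-\gamma=2/(D+2)$, this is (9). ∎
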